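# A short proof of the limit theorem for the distance covariance of long-range dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betken and Dehling determined the asymptotic distribution of the process underlying the empirical distance cross-covariance of two independent, long-range dependent, subordinated Gaussian time series. We give a short proof of their theorem that invokes no central or non-central limit theorem. One orthogonal expansion reduces the problem to sample covariances of Hermite polynomials. The Gaussian limit then follows from one integration by parts in each time series, and the non-Gaussian limit from averaging over blocks. The same argument gives the Gaussian limit whenever the two memory parameters have sum greater than one, and allows for subordinated processes when the sum is less than one.

**Contents.** 1. Introduction. 2. Main results. 3. Outline of the proof and auxiliary results. References. A. Gaussian variables and regular variation. B. Proofs.

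## 1. Introduction

Suppose that the first $n$ values of two stationary time series $(X_j)_{j\ge1}$ and $(Y_j)_{j\ge1}$ are observed, and that we wish to decide whether the series are independent. The empirical distance covariance of Székely, Rizzo and Bakirov (2007) compares the joint empirical characteristic function with the product of the marginal ones:
$$
\operatorname{dcov}_n(X,Y)=\iint\big|\varphi^{(n)}_{X,Y}(s,t)-\varphi^{(n)}_X(s)\varphi^{(n)}_Y(t)\big|^2\,\frac{ds\,dt}{s^2t^2}.
$$
Its limit under independence follows from a limit theorem in a weighted $L^2$-space for the process inside the modulus.

For mixing sequences, asymptotic theory is due to Davis et al. (2018) and Kroll (2022), among others. Betken and Dehling (2021, Theorem 2.2) consider functions of two independent Gaussian sequences whose autocovariances decay like $k^{-D_\xi}$ and $k^{-D_\eta}$. They obtain a Gaussian limit if $D_\xi,D_\eta>1/2$, and a double Wiener–Itô integral if $D_\xi+D_\eta<1$ and the data are Gaussian. The first part rests on the central limit theorem of Arcones (1994) and a convergence criterion of Cremers and Kadelka (1986). The second rests on a Hilbert space-valued reduction theorem, two further reduction steps, and the spectral theory of Major (2020).

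General limit theorems in Hilbert spaces have since become available. Düker and Zoubouloglou (2026) derive a Breuer–Major theorem from an infinite-dimensional fourth moment theorem; it handles the leading term when $D_\xi,D_\eta>1/2$. Düker, Ruiz-Medina and Zoubouloglou (2026) prove a non-central limit theorem under assumptions on the spectral density that are not made here.

The proof below needs none of these results. It uses only the textbook facts listed in Appendix A. The simplification comes from keeping the two Gaussian sequences apart instead of treating them as one vector-valued sequence. Second moments then factorize, and Hölder's inequality controls them in both regimes. In the Gaussian regime we integrate by parts once in each sequence. A derivative with respect to one sequence is still centered with respect to the other, so that a second moment bound disposes of the error term. No diagrams, contractions or fourth cumulants have to be estimated.

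Several ingredients have a history. Truncating a Hermite expansion and isolating its leading term go back to Breuer and Major (1983), Taqqu (1975), and Dobrushin and Major (1979). Proving normality through a differential equation for the characteristic function is Tikhomirov's (1980) form of Stein's method. Nualart and Ortiz-Latorre (2008) combined it with Gaussian integration by parts, and Nourdin and Nualart (2010) with repeated integration by parts; see also Nourdin, Peccati and Podolskij (2011). Double integrals as limits of sums of products appear in Fox and Taqqu (1987) and Bai and Taqqu (2017). Our block averages are a variant of the usual approximation by step functions (Giraitis, Koul and Surgailis, 2012). They lead to the cross-variation of two fractional Brownian motions, studied for equal Hurst indices by Nourdin and Zintout (2013).

Section 2 states the theorem and explains two points at which its original formulation has to be amended. Section 3 derives it from one lemma and two propositions, which are proved in Appendix B.

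## 2. Main results

### 2.1. Notation and setting

We work throughout under the hypotheses of Betken and Dehling.

**Assumption 1.** $X_j=G_1(\xi_j)$ and $Y_j=G_2(\eta_j)$ for measurable $G_1,G_2:\mathbb R\to\mathbb R$ with $\mathrm E|X_1|<\infty$ and $\mathrm E|Y_1|<\infty$. Here $(\xi_j)_{j\ge1}$ and $(\eta_j)_{j\ge1}$ are independent stationary Gaussian sequences with mean $0$, variance $1$ and autocovariances
$$
\rho_\xi(k)=|k|^{-D_\xi}L_\xi(|k|),\qquad \rho_\eta(k)=|k|^{-D_\eta}L_\eta(|k|),\qquad k\ne0,
$$
where $D_\xi,D_\eta\in(0,1)$ and $L_\xi,L_\eta$ are slowly varying.

Let $\nu$ be either the measure $s^{-2}ds$ or a finite Borel measure on $\mathbb R$, and let $\mathcal H$ be the complex space $L^2(\mathbb R^2,\nu\otimes\nu)$. The first choice gives the space of distance covariance. Counting measures on finite sets give convergence of finite-dimensional distributions. With $\varphi_X,\varphi_Y$ the characteristic functions of $X_1,Y_1$, put
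$$
f_{s,t}(x,y)=\big(e^{isx}-\varphi_X(s)\big)\big(e^{ity}-\varphi_Y(t)\big).
$$

At lag $h\ge0$, Betken and Dehling consider the process
$$
\Delta_{n,h}(s,t)=\frac1n\sum_{j=1}^{n-h}e^{i(sX_j+tY_{j+h})}-\frac1{n^2}\sum_{j,k=1}^ne^{i(sX_j+tY_k)}.
$$
This function is continuous and equals $-h/n$ at the origin. For $h\ge1$ it is therefore not square integrable against $s^{-2}t^{-2}\,ds\,dt$. What they analyze, after discarding boundary terms, is
$$
\Delta^\circ_{n,h}(s,t)=\frac1n\sum_{j=1}^{n-h}f_{s,t}(X_j,Y_{j+h})-\frac1{n^2}\sum_{j,k=1}^nf_{s,t}(X_j,Y_k).
$$
Another remedy is to compute all three empirical characteristic functions from the same $n-h$ pairs. This gives
$$
T_{n,h}(s,t)=\operatorname{cov}_{n-h}\big(e^{isX_j},e^{itY_{j+h}}\big),\qquad
\operatorname{cov}_n(a_j,b_j):=\frac1n\sum_{j=1}^na_jb_j-\frac1{n^2}\sum_{j,k=1}^na_jb_k .
$$
The three processes coincide for $h=0$, and the theorem covers all of them.

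To describe the non-Gaussian limit, let $Z_\xi$ and $Z_\eta$ be independent Hermitian Gaussian random measures on $\mathbb R$ with control measures $\mu_{D_\xi}$ and $\mu_{D_\eta}$, where
$$
\mu_D(dx)=\frac{|x|^{D-1}\,dx}{2\Gamma(D)\cos(\pi D/2)} .
$$
For $D_\xi+D_\eta<1$ set
$$
Q=\iint_{\mathbb R^2}g(x,y)\,Z_\xi(dx)Z_\eta(dy),\qquad
g(x,y)=\frac{e^{i(x+y)}-1}{i(x+y)}-\frac{e^{ix}-1}{ix}\cdot\frac{e^{iy}-1}{iy}. \tag{1}
$$
The existence of this integral is part of the proof.

### 2.2. Main theorem

**Theorem 2.1.** *Let Assumption 1 hold and fix $h\ge0$. The following limits hold in distribution in $\mathcal H$.*

*(i) If $D_\xi+D_\eta>1$, then $\sqrt n\,T_{n,h}\xrightarrow{\mathcal D}Z$, where $Z$ is the centered complex Gaussian process with*
$$
\begin{aligned}
\mathrm E\,Z(s,t)\overline{Z(s',t')}&=\sum_{k\in\mathbb Z}\mathrm E\,f_{s,t}(X_1,Y_1)\overline{f_{s',t'}(X_{1+k},Y_{1+k})},\\
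\mathrm E\,Z(s,t)Z(s',t')&=\sum_{k\in\mathbb Z}\mathrm E\,f_{s,t}(X_1,Y_1)f_{s',t'}(X_{1+k},Y_{1+k}).
\end{aligned}\tag{2}
$$
*In (2) the sequences are extended to $\mathbb Z$ by stationarity.*

*(ii) If $D_\xi+D_\eta<1$, then*
$$
n^{\frac{D_\xi+D_\eta}2}L_\xi^{-\frac12}(n)L_\eta^{-\frac12}(n)\,T_{n,h}(s,t)\xrightarrow{\mathcal D}Q\;\mathrm E\big[\xi_1e^{isX_1}\big]\,\mathrm E\big[\eta_1e^{itY_1}\big].
$$
*For $G_1=G_2=\mathrm{id}$ the limit is $-Q\,st\,e^{-(s^2+t^2)/2}$.*

*Both statements also hold for $\Delta^\circ_{n,h}$. They hold for $\Delta_{n,h}$ if $h=0$ or if $\nu$ is finite.*

**Remark 2.1.** Theorem 2.2 of Betken and Dehling corresponds to (i) with $D_\xi,D_\eta>1/2$ and to (ii) with $G_1=G_2=\mathrm{id}$. Like them, we leave out the boundary case $D_\xi+D_\eta=1$.

**Remark 2.2.** In the original statement of (ii), the kernel $-g$ is integrated over $[-\pi,\pi)^2$ against the random spectral measures of the sequences themselves. This is a misprint. The proof of their Proposition 3.3 rescales these measures to $[-n\pi,n\pi)^2$ and lets $n\to\infty$, which leads to (1).

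The printed version cannot hold in general. Since $|g|\le2$, the printed integral has variance at most $4$. On the other hand, $|g|$ is bounded away from zero far out in the strip $|x+y|\le1$, so Fatou's lemma gives $\mathrm EQ^2\to\infty$ as $D_\xi=D_\eta\uparrow1/2$.

The continuous mapping theorem yields the limit of the empirical distance cross-covariance $\|T_{n,h}\|_{\mathcal H}^2$.

**Corollary 2.1.** *Let $\nu(ds)=s^{-2}ds$. In case (i), $n\|T_{n,h}\|_{\mathcal H}^2\xrightarrow{\mathcal D}\|Z\|_{\mathcal H}^2$. In case (ii) with $G_1=G_2=\mathrm{id}$, $\|T_{n,h}\|_{\mathcal H}^2/(\rho_\xi(n)\rho_\eta(n))\xrightarrow{\mathcal D}\pi Q^2$.*

## 3. Outline of the proof and auxiliary results

Let $H_p$ be the Hermite polynomials, normalized so that $\mathrm EH_p(\xi_1)^2=1$. For $p,q\ge1$ define
$$
J^X_p(s)=\mathrm E\big[e^{isX_1}H_p(\xi_1)\big],\qquad J^Y_q(t)=\mathrm E\big[e^{itY_1}H_q(\eta_1)\big],\qquad C_n^{pq}=\operatorname{cov}_n\big(H_p(\xi_j),H_q(\eta_j)\big).
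$$
The form $\operatorname{cov}_n$ is bilinear and vanishes when either argument is constant. Expanding both exponentials in Hermite polynomials therefore gives, for each $(s,t)$,
$$
T_{n,0}(s,t)=\sum_{p,q\ge1}C_n^{pq}\,J^X_p(s)J^Y_q(t). \tag{3}
$$
By the independence of the two sequences and (A1), the series converges in mean square and the $C_n^{pq}$ are orthogonal. These real random variables do not involve $G_1$, $G_2$, $s$ or $t$, and it suffices to study them.

**Lemma 3.1.** *Let $d_n>0$ satisfy $\sup_{n,p,q}\mathrm E(d_nC_n^{pq})^2<\infty$. Suppose that the finite-dimensional distributions of $(d_nC_n^{pq})_{p,q\ge1}$ converge to those of an orthogonal family $(N^{pq})_{p,q\ge1}$. Then, in $\mathcal H$,*
$$
d_nT_{n,0}(s,t)\xrightarrow{\mathcal D}\sum_{p,q\ge1}N^{pq}J^X_p(s)J^Y_q(t).
$$
*The series converges in mean square, both in $\mathcal H$ and at each point $(s,t)$.*

The two regimes are treated separately.

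**Proposition 3.1.** *If $D_\xi+D_\eta>1$, the hypotheses of Lemma 3.1 hold with $d_n=\sqrt n$ and independent centered normal variables $N^{pq}$ of variance*
$$
\sigma_{pq}^2=\sum_{k\in\mathbb Z}\rho_\xi(k)^p\rho_\eta(k)^q .
$$

**Proposition 3.2.** *If $D_\xi+D_\eta<1$, the integral $Q$ exists, and the hypotheses of Lemma 3.1 hold with $d_n=(\rho_\xi(n)\rho_\eta(n))^{-1/2}$ for large $n$, with $N^{11}=Q$, and with $N^{pq}=0$ for $(p,q)\ne(1,1)$.*

*Proof of Theorem 2.1.* Let first $h=0$. Part (ii) is Lemma 3.1 combined with Proposition 3.2, since $H_1(x)=x$ and $\mathrm E[\xi_1e^{is\xi_1}]=ise^{-s^2/2}$.

In part (i), Lemma 3.1 and Proposition 3.1 give a centered Gaussian limit $Z$ with
$$
\mathrm E\,Z(s,t)Z(s',t')=\sum_{k\in\mathbb Z}\Big(\sum_{p\ge1}J^X_p(s)J^X_p(s')\rho_\xi(k)^p\Big)\Big(\sum_{q\ge1}J^Y_q(t)J^Y_q(t')\rho_\eta(k)^q\Big).
$$
The triple series converges absolutely, because $\sum_k|\rho_\xi(k)\rho_\eta(k)|<\infty$ and Hermite coefficients are square summable. By (A1) and independence, this is the second formula in (2). The first follows from $\overline{Z(s',t')}=Z(-s',-t')$.

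Now let $h\ge1$. By independence and stationarity, $T_{n,h}$ has the law of $T_{n-h,0}$. As $d_n/d_{n-h}\to1$, the claims for $T_{n,h}$ follow.

Both $T_{n,h}$ and $\Delta_{n,h}$ have the form $\sum_{j,k}w_{jk}e^{i(sX_j+tY_k)}$, and the $\ell^1$-distance between their weights is at most
$$
\frac hn+2\Big(1-\frac{(n-h)^2}{n^2}\Big)\le\frac{5h}n .
$$
Replacing $e^{i(sX_j+tY_k)}$ by $f_{s,t}(X_j,Y_k)$ leaves $T_{n,h}$ unchanged and turns $\Delta_{n,h}$ into $\Delta^\circ_{n,h}$. Hence
$$
\sup_{s,t}|\Delta_{n,h}-T_{n,h}|\le\frac{5h}n,\qquad
\mathrm E\|\Delta^\circ_{n,h}-T_{n,h}\|_{\mathcal H}\le\frac{5h}n\,\mathrm E\|f_{\cdot,\cdot}(X_1,Y_1)\|_{\mathcal H}.
$$
The last expectation is finite by (4) below. Since $d_n=o(n)$, the remaining claims follow. ∎

## Appendix A. Gaussian variables and regular variation

We use the following standard facts. For (A1) and (A4) see Pipiras and Taqqu (2017).

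**(A1) Hermite polynomials.** The $H_p$, $p\ge0$, form an orthonormal basis of $L^2$ of the standard normal law. They satisfy $H_0=1$ and $\sqrt p\,H_p(x)=xH_{p-1}(x)-H'_{p-1}(x)$. Moreover, $\mathrm E\,H_p(\xi_j)H_{p'}(\xi_k)$ equals $\rho_\xi(j-k)^p$ if $p=p'$, and $0$ otherwise.

**(A2) Integration by parts.** If $\zeta$ is a centered Gaussian vector and $F$ is smooth, with $F$ and its derivatives of polynomial growth, then
$$
\mathrm E[\zeta_jF(\zeta)]=\sum_k\operatorname{Cov}(\zeta_j,\zeta_k)\,\mathrm E[\partial_kF(\zeta)].
$$
In particular, the moments of $\zeta$ are polynomials in its covariances.

**(A3) Regular variation.** Let $(\rho,D)$ be $(\rho_\xi,D_\xi)$ or $(\rho_\eta,D_\eta)$. Then $k^\gamma\rho(k)$ tends to $0$ for $\gamma<D$ and to $\infty$ for $\gamma>D$. If $k_n/n\to x>0$, then $\rho(k_n)/\rho(n)\to x^{-D}$. For each $\gamma>D$ there are $C$ and $n_0$ such that
$$
\frac{|\rho(k)|}{\rho(n)}\le C\Big(\frac{k+1}n\Big)^{-\gamma},\qquad 0\le k<n,\quad n\ge n_0 .
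$$
These statements follow from the uniform convergence theorem and Potter's bound (Bingham, Goldie and Teugels, 1987, Theorems 1.2.1 and 1.5.6). For the finitely many $k$ not covered by Potter's bound, use $|\rho(k)|\le1$ and $n^\gamma\rho(n)\to\infty$.

**(A4) Spectral integrals.** For bounded intervals $I$ put $\chi_I(x)=\int_Ie^{iux}du$. The variables $\int\chi_I\,dZ_\xi$ are real, centered and jointly Gaussian, with covariances $\int_I\int_{I'}|u-v|^{-D_\xi}du\,dv$. This is the spectral representation of fractional Brownian motion. The same holds for $\eta$. The double integral against $Z_\xi(dx)Z_\eta(dy)$ is the linear isometry from $L^2(\mu_{D_\xi}\otimes\mu_{D_\eta})$ into $L^2(\mathbb P)$ that maps $a(x)b(y)$ to $\int a\,dZ_\xi\int b\,dZ_\eta$.

**(A5) Approximation** (Billingsley, 1968, Theorem 4.2). Consider random elements of a separable Banach space. Suppose that $V_{n,m}\xrightarrow{\mathcal D}V^{(m)}$ as $n\to\infty$ for each $m$, that $V^{(m)}\xrightarrow{\mathcal D}V$ as $m\to\infty$, and that $\lim_m\limsup_n\mathrm E\|V_n-V_{n,m}\|^2=0$. Then $V_n\xrightarrow{\mathcal D}V$.

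## Appendix B. Proofs

### Proof of Lemma 3.1

Let $X_1'$ be an independent copy of $X_1$, and write $\|\cdot\|$ for the norm of $L^2(\nu)$. By Parseval's identity,
$$
\sum_{p\ge1}\|J_p^X\|^2=\int\mathrm E\big|e^{isX_1}-\varphi_X(s)\big|^2\nu(ds)=\int\mathrm E\big[1-\cos\big(s(X_1-X_1')\big)\big]\,\nu(ds)<\infty. \tag{4}
$$
Finiteness is clear for finite $\nu$, and for $\nu(ds)=s^{-2}ds$ the last integral equals $\pi\,\mathrm E|X_1-X_1'|$. The same holds for $Y$.

Let $B=\sup_{n,p,q}\mathrm E(d_nC_n^{pq})^2$, and let $T_n^{(m)}$ be the part of (3) with $p,q\le m$. By orthogonality,
$$
\sup_n\mathrm E\big\|d_nT_{n,0}-d_nT_n^{(m)}\big\|_{\mathcal H}^2\le B\sum_{\max(p,q)>m}\|J^X_p\|^2\|J^Y_q\|^2\longrightarrow0\qquad(m\to\infty).
$$
Fatou's lemma gives $\mathrm E(N^{pq})^2\le B$. So the tails of the limit series obey the same bound, and its analogue at each fixed $(s,t)$. For fixed $m$, the continuous mapping theorem shows that $d_nT_n^{(m)}$ converges in distribution to the corresponding partial sum of the limit series. Now apply (A5). ∎

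Both propositions use Hölder's inequality with the conjugate exponents $1/\alpha$ and $1/\beta$, where
$$
\alpha=\frac{D_\xi}{D_\xi+D_\eta},\qquad\beta=\frac{D_\eta}{D_\xi+D_\eta}.
$$

### Proof of Proposition 3.1

Here $\alpha<D_\xi$ and $\beta<D_\eta$. By (A3), $\rho_\xi\in\ell^{1/\alpha}$ and $R_\xi(n):=\sum_{|k|<n}|\rho_\xi(k)|=o(n^{1-\alpha})$. The same holds for $\eta$ with $\beta$ in place of $\alpha$. Therefore
$$
\sup_{m\in\mathbb Z}\sum_{k\in\mathbb Z}|\rho_\xi(k)\rho_\eta(k+m)|<\infty,\qquad R_\xi(n)R_\eta(n)=o(n). \tag{5}
$$

Put $W_n^{pq}=n^{-1/2}\sum_{j=1}^nH_p(\xi_j)H_q(\eta_j)$. By (A1) these variables are orthogonal, and
$$
\mathrm E(W_n^{pq})^2=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\rho_\xi(k)^p\rho_\eta(k)^q\to\sigma_{pq}^2,\qquad
\mathrm E\big(W_n^{pq}-\sqrt n\,C_n^{pq}\big)^2\le\frac{R_\xi(n)R_\eta(n)}n\to0 .
$$
By (5), both quantities are bounded uniformly in $n,p,q$, which gives the required moment bound.

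By the Cramér–Wold device it remains to consider a finite real linear combination
$$
S=\sum_{p,q\ge1}c_{pq}W_n^{pq}=\frac1{\sqrt n}\sum_{k=1}^nP(\xi_k,\eta_k),\qquad P(x,y)=\sum_{p,q\ge1}c_{pq}H_p(x)H_q(y).
$$
We must show that $\psi_n(\lambda)=\mathrm Ee^{i\lambda S}$ tends to $e^{-\lambda^2\sigma^2/2}$, where $\sigma^2=\sum c_{pq}^2\sigma_{pq}^2=\lim\mathrm ES^2$.

*Integration by parts.* Fix $p,q\ge1$. Constants $C$ may depend on $p$, $q$, $P$ and the covariance functions, but not on $n$ or on summation indices. Put
$$
a_j=\frac{H_{p-1}(\xi_j)}{\sqrt p},\qquad b_j=\frac{H_{q-1}(\eta_j)}{\sqrt q},\qquad
\partial_j^\xi=\sum_{k=1}^n\rho_\xi(j-k)\frac{\partial}{\partial\xi_k},\qquad
\partial_j^\eta=\sum_{k=1}^n\rho_\eta(j-k)\frac{\partial}{\partial\eta_k}.
$$
Let $F$ be a function of $(\xi_k,\eta_k)_{k\le n}$ as in (A2). Applying (A2) to $a_jF$ and using the recursion in (A1), we get $\mathrm E[H_p(\xi_j)F]=\mathrm E[a_j\partial_j^\xi F]$. Doing the same in $\eta$ gives
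$$
\mathrm E[W_n^{pq}F]=\frac1{\sqrt n}\sum_{j=1}^n\mathrm E\big[a_jb_j\,\partial_j^\xi\partial_j^\eta F\big].
$$
For $F=S$ and $F=e^{i\lambda S}$ this reads
$$
\mathrm E[W_n^{pq}S]=\mathrm EU,\qquad
\mathrm E\big[W_n^{pq}e^{i\lambda S}\big]=i\lambda\,\mathrm E\big[Ue^{i\lambda S}\big]-\lambda^2\,\mathrm E\big[Ve^{i\lambda S}\big], \tag{6}
$$
where
$$
U=\frac1{\sqrt n}\sum_{j=1}^na_jb_j\,\partial_j^\xi\partial_j^\eta S,\qquad
V=\frac1{\sqrt n}\sum_{j=1}^n\big(a_j\partial_j^\xi S\big)\big(b_j\partial_j^\eta S\big).
$$

*The variance of $U$ tends to zero.* Denoting partial derivatives of $P$ by subscripts, we have
$$
U=\sum_{|m|<n}\rho_\xi(m)\rho_\eta(m)\,U_m,\qquad U_m=\frac1n\sum_{j:\,1\le j,\,j+m\le n}a_jb_jP_{xy}(\xi_{j+m},\eta_{j+m}).
$$
For fixed $m$, the $j$th summand of $U_m$ is a fixed polynomial in the stationary Gaussian vector $(\xi_j,\eta_j,\xi_{j+m},\eta_{j+m})$. The cross-covariances of two such vectors vanish as their distance grows. By the last sentence of (A2), so does the covariance of the two summands. Thus $\operatorname{Var}U_m\to0$.

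By Hölder's inequality, $\operatorname{Var}U_m\le C$. Since $\rho_\xi\rho_\eta$ is summable, Minkowski's inequality and dominated convergence give $\operatorname{Var}U\to0$.

*The term $V$ tends to zero.* The derivative $P_x$ is a finite sum $\sum_{r\ge1}P_r(x)H_r(y)$ with polynomials $P_r$, and it has no term with $r=0$. By independence, (A1) and Hölder's inequality,
$$
\big|\mathrm E\big[a_j^2P_x(\xi_k,\eta_k)P_x(\xi_l,\eta_l)\big]\big|
=\Big|\sum_{r\ge1}\mathrm E\big[a_j^2P_r(\xi_k)P_r(\xi_l)\big]\rho_\eta(k-l)^r\Big|\le C|\rho_\eta(k-l)|.
$$
With the first part of (5), this yields
$$
\mathrm E\big(a_j\partial_j^\xi S\big)^2\le\frac Cn\sum_{k=1}^n|\rho_\xi(j-k)|\sum_{l=1}^n|\rho_\xi(j-l)\rho_\eta(k-l)|\le C\,\frac{R_\xi(n)}n .
$$
By symmetry, $\mathrm E(b_j\partial_j^\eta S)^2\le CR_\eta(n)/n$. The Cauchy–Schwarz inequality and the second part of (5) now give
$$
\mathrm E|V|\le C\sqrt{R_\xi(n)R_\eta(n)/n}\longrightarrow0 .
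$$

*Conclusion.* By (6), $\mathrm E[W_n^{pq}e^{i\lambda S}]=i\lambda\,\mathrm E[W_n^{pq}S]\,\psi_n(\lambda)+o(1)$, uniformly for bounded $\lambda$. Multiplying by $ic_{pq}$ and summing, we obtain
$$
\psi_n'(\lambda)=-\lambda\sigma^2\psi_n(\lambda)+o(1).
$$
So the derivative of $e^{\lambda^2\sigma^2/2}\psi_n(\lambda)$ tends to zero locally uniformly. Since $\psi_n(0)=1$, it follows that $\psi_n(\lambda)\to e^{-\lambda^2\sigma^2/2}$. ∎

### Proof of Proposition 3.2

Now $\alpha>D_\xi$ and $\beta>D_\eta$. We consider only large $n$. The step process $\xi_{n,p}(u)=\rho_\xi(n)^{-1/2}H_p(\xi_{\lceil nu\rceil})$, $u\in(0,1]$, has covariance function
$$
\kappa^\xi_{n,p}(u,v)=\frac{\rho_\xi(\lceil nu\rceil-\lceil nv\rceil)^p}{\rho_\xi(n)} .
$$
Fix $\gamma\in(D_\xi,\alpha)$. Since $|\rho_\xi|\le1$ and $|\lceil nu\rceil-\lceil nv\rceil|+1\ge n|u-v|$, (A3) shows that all $\kappa^\xi_{n,p}$ are dominated by one function $C|u-v|^{-\gamma}\in L^{1/\alpha}((0,1]^2)$. By (A3) and dominated convergence,
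$$
\kappa^\xi_{n,1}\to\kappa^\xi:=|u-v|^{-D_\xi}\quad\text{and}\quad\kappa^\xi_{n,p}\to0\ \ (p\ge2)\qquad\text{in }L^{1/\alpha}. \tag{7}
$$
Define $\eta_{n,q}$, $\kappa^\eta_{n,q}$ and $\kappa^\eta$ in the same way. They satisfy the corresponding statements in $L^{1/\beta}$.

*One second moment bound.* Write $\langle a,b\rangle=\int_0^1a(u)b(u)\,du$. Let $\Pi_M$ replace a function by its averages over the blocks $I_l=((l-1)/M,l/M]$, $1\le l\le M$. Let $A_M$ act on functions of two variables by applying $\mathrm{Id}-\Pi_M$ in each variable.

On $L^{1/\alpha}$ the operator $A_M$ has norm at most $4$. As $M\to\infty$, $A_M\kappa\to0$ for uniformly continuous $\kappa$, and hence by density for every $\kappa\in L^{1/\alpha}$.

The process $\xi_{n,p}-\Pi_M\xi_{n,p}$ has covariance function $A_M\kappa^\xi_{n,p}$. Independence and Hölder's inequality therefore give
$$
\mathrm E\big\langle\xi_{n,p}-\Pi_M\xi_{n,p},\,\eta_{n,q}\big\rangle^2
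=\iint(A_M\kappa^\xi_{n,p})\,\kappa^\eta_{n,q}\,du\,dv
\le\|A_M\kappa^\xi_{n,p}\|_{1/\alpha}\,\|\kappa^\eta_{n,q}\|_{1/\beta}. \tag{8}
$$
For $M=1$ the left-hand side is $\mathrm E(d_nC_n^{pq})^2$. This quantity is thus bounded uniformly in $n,p,q$. By (7), it tends to zero unless $p=q=1$.

*The leading term.* It remains to prove $d_nC_n^{11}\xrightarrow{\mathcal D}Q$. With $x_l=\int_{I_l}\xi_{n,1}$ and $y_l=\int_{I_l}\eta_{n,1}$, put
$$
Q_{n,M}=\big\langle(\Pi_M-\Pi_1)\xi_{n,1},\,\eta_{n,1}\big\rangle=M\sum_{l=1}^Mx_ly_l-\sum_{l=1}^Mx_l\sum_{l=1}^My_l .
$$
By (8) and (7),
$$
\varepsilon_M^2:=\limsup_{n\to\infty}\mathrm E\big(d_nC_n^{11}-Q_{n,M}\big)^2\le\|A_M\kappa^\xi\|_{1/\alpha}\|\kappa^\eta\|_{1/\beta}\longrightarrow0\qquad(M\to\infty). \tag{9}
$$

The vectors $(x_l)$ and $(y_l)$ are independent, centered and Gaussian. By (7) and (A4), their covariances converge to those of $(\int\chi_{I_l}dZ_\xi)_l$ and $(\int\chi_{I_l}dZ_\eta)_l$. Hence, as $n\to\infty$,
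$$
Q_{n,M}\xrightarrow{\mathcal D}Q_M:=\iint g_M(x,y)\,Z_\xi(dx)Z_\eta(dy),\qquad
g_M(x,y)=\big\langle(\Pi_M-\Pi_1)e^{ix\,\cdot},\,e^{iy\,\cdot}\big\rangle .
$$
For the same reason the convergence holds jointly for any two values $M,M'$. Fatou's lemma and (9) then give $\|Q_M-Q_{M'}\|_{L^2(\mathbb P)}\le\varepsilon_M+\varepsilon_{M'}$. By the isometry in (A4), $(g_M)$ is a Cauchy sequence in $L^2(\mu_{D_\xi}\otimes\mu_{D_\eta})$.

Its pointwise limit is $\langle(\mathrm{Id}-\Pi_1)e^{ix\,\cdot},e^{iy\,\cdot}\rangle=g(x,y)$. Thus $g$ is square integrable, $Q$ exists, and $Q_M\to Q$ in $L^2(\mathbb P)$. Together with (9), (A5) yields $d_nC_n^{11}\xrightarrow{\mathcal D}Q$. ∎
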